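# Certifying Network Structure under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlling the false discovery rate (FDR) of edges does not protect the hubs, cuts or motifs of a discovered network. For binary edge time series on $N$ nodes, we construct a procedure that controls the expected largest false discovery proportion over all nodes, all cuts, all Laplacian quadratic forms and any prespecified motif counts. The control holds in finite samples under arbitrary dependence. We then determine how long the signals must last for this guarantee to be compatible with power one. Let null edges have conditional connection probability at most $\pi$. During a common window, let true edges have conditional probability at least $p$, and let adjacent true edges have conditional covariance at most $p(h-p)$, where $\pi<p\le h\le 1$ and $p<1$ are fixed. For average degree at least $d\in[(\log N)^5,N/16]$ and series length $N^{o(1)}$, the minimax window length is, to first order,
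$$\frac{\log (N/d)}{\mathrm{kl}(p,\pi)}+\frac{\log N}{\mathrm{kl}(p/h,\pi/h)},$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Our procedure attains it without knowing $p$, $h$, $d$ or the window. No procedure improves on it, even if only the nodes are to be protected. Procedures that see only edge totals need the length for $h=1$, even when the true edges are uncorrelated.

**Keywords.** Network exploration, False discovery rate, Graph Laplacian, E-value, Minimax power.

## 1 Introduction

Scientists rarely explore a network for the sake of a list of edges. They ask which nodes are hubs, which groups communicate, whether the network is connected, and how often triangles occur. Theories are built from such features, so these are the findings that need an error guarantee.

Toyoda and Uematsu (2024) formulated network exploration as multiple testing on binary time series, one for each potential edge. Using the procedures of Benjamini and Yekutieli (2001), called the BY, and of Wang and Ramdas (2022), they control the FDR of edges with no assumption on dependence. Their stated aim is a network reliable enough to support a theory directly. They also ask whether several edges can be used jointly to gain power.

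The edge FDR does not reach that aim. A vanishing fraction of false edges can create the largest hub, join separate communities, or produce every reported triangle. Dependence aggravates the problem, because one shock at a node can make many of its null edges look active together.

This article studies a stronger criterion, the *structural FDR*. It is the expected largest false discovery proportion over all Laplacian quadratic forms, and hence over all nodes and cuts, together with a chosen family of monotone graph statistics. Our method screens edges on one period and confirms each node on the next, by betting on small random groups of its candidate edges. It then removes the fragile parts of the confirmed graph.

We prove that the method controls the structural FDR for every joint law of the data. We also prove that it needs the shortest possible signal duration, including the leading constant. This second result is minimax and asymptotic. It concerns a fixed signal gap, a common signal window, a series of length $N^{o(1)}$, and true networks of any shape with average degree at least $(\log N)^5$. The optimal duration is the sum of a screening time and a confirmation time. The confirmation time is unnecessary if only the edge FDR is required, or if all edges may be assumed conditionally independent. When true edges are uncorrelated, joint bets confirm a node at rate $\log(p/\pi)$ per period, whereas edge totals achieve only $\mathrm{kl}(p,\pi)$. For our criterion, this determines the exact gain from using edges jointly in time.

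Several lines of work are close to ours. In graphical models, Neykov et al. (2019) and Lu et al. (2017) test graph properties through familywise error control. Zhang and Lu (2021) and Liang et al. (2024) control the FDR among selected hubs or subgraphs, asymptotically and under conditions on dependence. A recent preprint (arXiv:2612.36010) verifies a selected topological claim on fresh data. Auerbach et al. (2026) study post-selection inference for a network with independent edges, and Rebafka et al. (2019) use a block model to improve edge discovery. In general multiple testing, Goeman and Solari (2011) bound false discoveries in all subsets, and Katsevich et al. (2023) preserve the FDR after a prespecified filter. Tavyrikov et al. (2026) show that a common filtration lowers the cost of dependence for Simes' test on running maxima. We know of no earlier sharp threshold for reporting one network that is valid on all nodes and cuts. The tools we borrow are credited where they are used.

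Section 2 defines the model and the criterion. Section 3 gives the procedure. Section 4 states the error control, the power guarantee and the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Connectable networks

We use the model of Toyoda and Uematsu (2024), with the nodes made explicit. Let $N\ge3$ and $T\ge2$. Let $\mathcal E$ be the set of the $n=\binom N2$ pairs of nodes in $[N]=\{1,\dots,N\}$. A *network* is a subset of $\mathcal E$.

We observe $X_{it}\in\{0,1\}$ for $i\in\mathcal E$ and $t\in[T]$. Let $\mathcal F_t$ be generated by all observations up to time $t$, and put $\xi_{it}=\mathbb E[X_{it}\mid\mathcal F_{t-1}]$. For a given $\pi\in(0,1)$, define
$$\mathcal H_0=\Big\{i\in\mathcal E:\max_{t\in[T]}\xi_{it}\le\pi\ \text{a.s.}\Big\},\qquad \mathcal H_1=\mathcal E\setminus\mathcal H_0 .$$
Their members are called *null* and *true* edges. The target $\mathcal H_1$ is the $\pi$-connectable network.

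A procedure, possibly randomized, reports a network $\widehat{\mathcal H}_1$. Its power is
$$\mathrm{Power}=\mathbb E\big[|\widehat{\mathcal H}_1\cap\mathcal H_1|/|\mathcal H_1|\big].$$
Throughout, $0/0=0$.

### 2.2 Structural false discoveries

For a network $R$, write $\deg_R(v)$ for the degree of $v$ and $Q_R(x)=\sum_{\{u,v\}\in R}(x_u-x_v)^2$ for the Laplacian quadratic form.

Fix a finite, possibly empty, family $\mathcal S$ of graph statistics that take nonnegative integer values and never decrease when an edge is added. Examples are motif counts, the clique number and the size of the largest component. Put
$$\ell=\sum_{f\in\mathcal S}\{1+\log(1\vee f(\mathcal E))\}.$$

**Definition 1.** The node and structural false discovery proportions of $R$ are
$$\mathrm{FDP}^{\rm node}(R)=\max_{v}\frac{\deg_{R\cap\mathcal H_0}(v)}{\deg_R(v)},$$
$$\mathrm{FDP}^{\rm str}(R)=\max\left\{\sup_{x\in\mathbb R^N}\frac{Q_{R\cap\mathcal H_0}(x)}{Q_R(x)},\ \max_{f\in\mathcal S}\frac{f(R)-f(R\cap\mathcal H_1)}{f(R)}\right\}.$$
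Their expectations at $R=\widehat{\mathcal H}_1$ are denoted by $\mathrm{FDR}^{\rm node}$ and $\mathrm{FDR}^{\rm str}$.

If $x$ is the indicator of a node set, the ratio of quadratic forms is the false discovery proportion among the reported edges that leave the set. Hence $\mathrm{FDR}\le\mathrm{FDR}^{\rm node}\le\mathrm{FDR}^{\rm str}$.

If $\mathrm{FDP}^{\rm str}(R)\le a<1$, the true part of $R$ is a spectral approximation of $R$ in the sense of Spielman and Teng (2011). Every degree, cut size and Laplacian eigenvalue of $\mathcal H_1$ is then at least $1-a$ times its reported value, and so is every statistic in $\mathcal S$. Nodes joined by a path in $R$ are also joined by a path in $\mathcal H_1$.

**Example 1.** Let $\mathcal H_1$ consist of two disjoint cliques of equal size, and let $R$ add one edge between them. Alternatively, let $\mathcal H_1$ be a balanced complete bipartite graph, and let $R$ add one edge inside a side. In both cases the ordinary false discovery proportion is $O(N^{-2})$. Yet the reported connectivity is false in the first case, and every reported triangle is false in the second.

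## 3 Methodology

Section 3.1 bounds the number of false edges at each node. Section 3.2 turns these $N$ bounds into a structural guarantee.

Let $\alpha\in(0,1)$ be the target level. The tuning parameters are $\eta\in(0,1)$ and an integer $m\ge1$. Set
$$a=\frac\alpha2,\qquad \delta=\frac{\alpha}{2T},\qquad B=\frac{2NT^4}{\delta},\qquad r=\big\lceil(2/\eta)^m\log B\big\rceil .$$

### 3.1 Screening and confirmation

A *design* is a tuple of integers $\gamma=(t_0,t_1,t_2,c)$ with $0\le t_0<t_1<t_2\le T$ and $c\in[t_1-t_0]$. There are at most $T^4$ designs.

**Procedure 1.** Given a design, proceed as follows.

*Step 1.* Form the candidate network $H=\{i:\sum_{t=t_0+1}^{t_1}X_{it}\ge c\}$, and put $k_v=\deg_H(v)$.

*Step 2.* At each node with $k_v\ge2m/\eta$, draw $r$ independent, uniformly random $m$-subsets of its candidate edges. Use random numbers independent of the data. Call these subsets *committees*.

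*Step 3.* For each committee $A$, put $\bar X_{At}=m^{-1}\sum_{i\in A}X_{it}$ and
$$E_A=\pi\int_0^{1/\pi}\prod_{t=t_1+1}^{t_2}\{1+\lambda(\bar X_{At}-\pi)\}\,d\lambda .$$

A node is *confirmed* if $k_v\ge 2m/\eta$ and all its committees satisfy $E_A\ge B$. Let $R_0$ be the set of candidate edges whose two ends are confirmed.

If more than a fraction $\eta$ of a node's candidates are null, some committee is very likely to be entirely null, and that committee is very unlikely to reach $B$. For true edges, averaging removes the noise that they do not share, so the bet grows faster than a bet on one edge.

Screening before testing goes back to Cox (1975). The statement confirmed at a node is of the partial conjunction type of Benjamini and Heller (2008). The product is a bet on a bounded mean (Waudby-Smith and Ramdas, 2024), mixed over stakes as in Cover (1991). The benefit of joint bets for testing a mean vector is studied in arXiv:2612.14533.

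### 3.2 Pruning

Keep the weights $k_v$ fixed, and write $k(C)=\sum_{v\in C}k_v$. Let $C$ be a connected component of a network $R\subseteq H$ with $|C|\ge2$, and let $R[C]$ be its edge set. Define
$$\nu(C)=\min\left\{\frac{Q_{R[C]}(x)}{\sum_{v\in C}k_vx_v^2}:\ x\in\mathbb R^C\setminus\{0\},\ \sum_{v\in C}k_vx_v=0\right\}.$$

Cheeger's inequality states that thresholding a minimizer yields a nonempty $C'\subset C$ with $k(C')\le k(C)/2$ and at most $\sqrt{2\nu(C)}\,k(C')$ edges of $R$ leaving $C'$. This is Theorem 2.2 of Chung (1997) and its proof, after adding loops to raise each degree to $k_v$.

**Procedure 2.** Start from $R=R_0$, and repeat the following steps until neither applies.

*Step 1.* If a component has $\nu(C)<2\eta/a$, delete the edges leaving its Cheeger set $C'$.

*Step 2.* If some $f\in\mathcal S$ and $D\subseteq R$ satisfy $|D|\le\eta|H|$ and $f(R\setminus D)<(1-a)f(R)$, delete $D$.

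Step 1 is the recursive partitioning of Kannan et al. (2004).

Write $H_\gamma$ and $R_\gamma$ for the candidate and pruned networks of design $\gamma$. We report
$$\widehat{\mathcal H}_1=R_{\hat\gamma},\qquad \hat\gamma\in\arg\max_\gamma\{|R_\gamma|-\eta|H_\gamma|\}.\tag{3.1}$$

**Remark 1.** For a general statistic, Step 2 requires a search over subsets. If $f$ counts the copies of a fixed motif with $e_f\ge1$ edges, the search can be avoided. Let $D$ consist of the $\lfloor\eta|H|\rfloor\wedge|R|$ edges lying in the most copies, and delete $D$ if their copy counts sum to more than $af(R)$. When this rule does not apply, neither does Step 2. When it applies, it destroys more than a fraction $a/e_f$ of the copies. The results below therefore hold with $\ell$ multiplied by $\max_f e_f$. For fixed motifs and the tuning of Theorem 2, the whole method runs in time polynomial in $N$ and $T$.

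## 4 Statistical Theory

### 4.1 Theory for the structural FDR control

**Theorem 1.** *For every joint law of the data and every choice of $\eta$, $m$ and $\mathcal S$, the network (3.1) satisfies*
$$\mathbb P\big(\mathrm{FDP}^{\rm str}(\widehat{\mathcal H}_1)>\alpha/2\big)\le\frac{\alpha}{2T}.$$
*In particular, $\mathrm{FDR}^{\rm str}\le\alpha$.*

The only property of $H$ used in the proof is that it is $\mathcal F_{t_1}$-measurable. The screening step may thus be replaced by any fitted model, whether or not that model is correct.

### 4.2 Theory for the power guarantee

**Condition 1.** The constants $\alpha$ and $0<\pi<p\le h\le1$, with $p<1$, are fixed. As $N\to\infty$, we have $\log T=o(\log N)$, $1\le\tau\le T$, $(\log N)^5\le d\le N/16$ and $\ell=o((\log N)^3)$.

Any fixed number of polynomially bounded statistics has $\ell=O(\log N)$.

**Condition 2.** There is a nonrandom window $I\subseteq[T]$ of $\tau$ consecutive periods such that:

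- (A) $|\mathcal H_1|\ge Nd/2$.
- (B) $\xi_{it}\ge p$ a.s. for all $i\in\mathcal H_1$ and $t\in I$.
- (C) If $h<1$, then $\mathrm{Cov}(X_{it},X_{i't}\mid\mathcal F_{t-1})\le p(h-p)$ a.s. for all $t\in I$ and all distinct $i,i'\in\mathcal H_1$ that share a node.

Let $\mathcal P=\mathcal P(d,\tau,p,h)$ be the class of laws satisfying Condition 2. It leaves the shape of the true network and the dependence of the null edges unrestricted.

When the conditional probabilities equal $p$, part (C) says that, given that a true edge is connected, an adjacent true edge is connected with probability at most $h$. Thus $h=p$ covers conditionally uncorrelated true edges, and $h=1$ allows any dependence.

Write $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and define
$$\tau_0=\frac{\log(N/d)}{\mathrm{kl}(p,\pi)},\qquad \tau^*(h)=\tau_0+\frac{\log N}{\mathrm{kl}(p/h,\pi/h)}.\tag{4.1}$$
The last denominator decreases from $\log(p/\pi)$ at $h=p$ to $\mathrm{kl}(p,\pi)$ at $h=1$. Below, $\varepsilon\in(0,1)$ is an arbitrary constant.

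**Theorem 2.** *Assume Condition 1, and take $\eta=a/(\log N)^3$ and $m=\lceil\log\log N\rceil$. If $\tau\ge(1+\varepsilon)\tau^*(h)$, then the network (3.1) satisfies $\inf_{\mathcal P}\mathrm{Power}\to1$.*

The tuning does not involve $p$, $h$, $d$, $\tau$ or $I$.

### 4.3 Theory for the optimality

The converse applies even to procedures that know all these quantities and are asked to protect only the nodes.

**Theorem 3.** *Assume Condition 1. If $\tau\le(1-\varepsilon)\tau^*(h)$, then every sequence of procedures satisfies*
$$\inf_{\mathcal P}\mathrm{Power}\le\sup_{\mathcal P}\mathrm{FDR}^{\rm node}+o(1).\tag{4.2}$$

Below the threshold, a level-$\alpha$ procedure therefore has worst-case power at most $\alpha+o(1)$. Power $\alpha$ is obtained by ignoring the data and reporting all edges with probability $\alpha$. Theorems 1–3 also show that protecting exponentially many cuts costs no more, to first order, than protecting $N$ nodes.

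The proof explains the two terms of (4.1). For about $\tau_0$ periods, chance alone supplies a node with $d$ null edges that look true. These edges can prolong the imitation for $t$ more periods through a shared shock, which succeeds with probability about $\exp\{-t\,\mathrm{kl}(p/h,\pi/h)\}$. Some node succeeds unless this probability is below $1/N$.

The next result shows that the timing of connections is essential. It covers every procedure built only from the binomial $p$-variables of Toyoda and Uematsu (2024), however it uses the positions of the edges.

**Theorem 4.** *Assume Condition 1, and let $\tau\le(1-\varepsilon)\tau^*(1)$. For every $h\in[p,1]$, inequality (4.2) holds for all procedures that depend on the data only through the totals $S_i=\sum_{t=1}^TX_{it}$, $i\in\mathcal E$.*

### 4.4 Comparison

The second term of (4.1) is needed only when structure and robustness are demanded together.

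**Proposition 1.** *Assume Condition 1. In each of the following cases, there is a procedure with $\inf_{\mathcal P}\mathrm{Power}\to1$ and the stated property.*

*(i) If $\tau\ge\tau_0+\varepsilon\log N$, it has ordinary $\mathrm{FDR}\le\alpha$ under every law.*

*(ii) If $\tau\ge\tau_0+\varepsilon\log N$, it has $\mathrm{FDR}^{\rm str}\le\alpha$ whenever the $X_{it}$, $i\in\mathcal E$, are conditionally independent given $\mathcal F_{t-1}$ for each $t$.*

*(iii) If $T=\tau\ge\tau^*(1)+\varepsilon\log N$, it uses only the totals and has $\mathrm{FDR}^{\rm str}\le\alpha$ under every law.*

**Table 1.** First-order window lengths under Condition 1. The last column gives the coefficient of $\log N$ for $\pi=0.1$, $p=h=0.15$ and $d=\sqrt N$.

| Criterion | Valid under | Data | Length | Status | Example |
|---|---|---|---|---|---|
| ordinary FDR | any dependence | all | $\tau_0$ | sufficient | 40.9 |
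| structural FDR | conditional independence | all | $\tau_0$ | sufficient | 40.9 |
| structural FDR | any dependence | all | $\tau^*(h)$ | sharp | 43.3 |
| structural FDR | any dependence | totals, $T=\tau$ | $\tau^*(1)$ | sharp | 122.6 |

In this example, the structural guarantee adds about six percent to the screening time. With totals alone, it triples that time.

## 5 Conclusion

A discovered network can be protected on all its nodes, cuts and Laplacian forms, and on prespecified monotone statistics, without any assumption on dependence. Under Conditions 1 and 2, the signal duration required for power one is (4.1), and a single procedure attains it for every value of $h$.

The results have limits that suggest further work. (i) The optimality is first-order and keeps $p$ and $\pi$ fixed. The tuning in Theorem 2 is conservative for moderate $N$, and we have not evaluated it numerically. (ii) Theorem 1 covers networks of bounded degree, but their sharp threshold remains open. (iii) Our power counts edges, so pruning may discard a rare true bridge. Recovering every cut of the true network is a harder problem than the one solved here.

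## Appendix: Proofs of the Theoretical Results

Write $K_1=\mathrm{kl}(p,\pi)$ and $K_2=\mathrm{kl}(p/h,\pi/h)$. In the asymptotic arguments $N$ is large, and the estimates used for power guarantees are uniform over $\mathcal P$.

### A.1 Proof of Theorem 1

**Lemma 1.** *With probability at least $1-\delta$, in every design, every confirmed node $v$ has at most $\eta k_v$ null candidate edges.*

*Proof.* Fix a design and a node, and condition on $\mathcal F_{t_1}$. Suppose that $k_v\ge2m/\eta$ and that more than $\eta k_v$ candidates at $v$ are null. Each committee is entirely null with probability at least
$$\{(\eta k_v-m)/k_v\}^m\ge(\eta/2)^m.$$
Hence the probability that no committee is entirely null is at most $\exp\{-r(\eta/2)^m\}\le1/B$.

Otherwise, condition also on the committees, and let $A$ be the first entirely null one. The random numbers are independent of the data, so the conditional mean of $\bar X_{At}$ given the past is still at most $\pi$. For each $\lambda\in[0,1/\pi]$, the running product in $E_A$ is a nonnegative supermartingale starting at one. Thus $E_A$ has conditional mean at most one, and $E_A\ge B$ has conditional probability at most $1/B$.

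The node is therefore confirmed with probability at most $2/B$. A union bound over nodes and designs gives $2NT^4/B=\delta$. ∎

**Lemma 2.** *Let $R$ be the output of Procedure 2 for any $R_0\subseteq H$.*

*(i) If $\deg_{R_0\cap\mathcal H_0}(v)\le\eta k_v$ for all $v$, then $|R\cap\mathcal H_0|\le\eta|H|$ and $\mathrm{FDP}^{\rm str}(R)\le a$.*

*(ii) We always have $|R_0\setminus R|\le\big(8\sqrt{\eta/a}\,\log_2N+\eta\ell/a\big)|H|$.*

*Proof.* Each step deletes at least one edge, so the procedure terminates.

(i) Put $F=R\cap\mathcal H_0$. Summing degrees gives $|F|\le\eta|H|$. Step 2 does not apply with $D=F$, so $f(R\cap\mathcal H_1)\ge(1-a)f(R)$ for all $f\in\mathcal S$.

Next, take $x\in\mathbb R^N$ and a component $C$ of $R$ with $|C|\ge2$. Subtracting a constant on $C$ does not change the quadratic forms, so assume $\sum_{v\in C}k_vx_v=0$. Since Step 1 does not apply,
$$Q_{F[C]}(x)\le2\sum_{v\in C}\deg_F(v)x_v^2\le2\eta\sum_{v\in C}k_vx_v^2\le\frac{2\eta}{\nu(C)}Q_{R[C]}(x)\le aQ_{R[C]}(x).$$
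Summing over components proves (i).

(ii) Step 1 deletes at most $2\sqrt{\eta/a}\,k(C')$ edges. Charge $2\sqrt{\eta/a}\,k_v$ to each $v\in C'$. Each charge at least halves the weight of the component containing $v$. That weight never increases, starts at most at $N^2$, and stays at least one. So $v$ is charged at most $2\log_2N$ times. Since $\sum_vk_v=2|H|$, this gives the first term.

Suppose Step 2 is applied $j\ge1$ times with the statistic $f$. Just before the last application, $1\le f(R)\le(1-a)^{j-1}f(\mathcal E)$. Hence $j\le\{1+\log f(\mathcal E)\}/a$. Each application deletes at most $\eta|H|$ edges, which gives the second term. ∎

*Proof of Theorem 1.* Unconfirmed nodes have degree zero in $R_0$. On the event of Lemma 1, Lemma 2(i) therefore applies to every design, including $\hat\gamma$. Finally, $\mathrm{FDP}^{\rm str}\le1$ gives $\mathrm{FDR}^{\rm str}\le a+\delta\le\alpha$. ∎

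### A.2 Proof of Theorem 2

The count of a null edge over $\tau_1$ consecutive periods is stochastically at most $\mathrm{Bin}(\tau_1,\pi)$; see the proof of Theorem 2 in Toyoda and Uematsu (2024). Applying the same fact to $1-X_{it}$ shows that the count of a true edge over $\tau_1$ consecutive periods of $I$ is stochastically at least $\mathrm{Bin}(\tau_1,p)$.

**Lemma 3.** *Let $\kappa>0$ be constant, $0\le y=O(\log N)$, and $K_1\tau_1\ge y+2\kappa\log N$. Then there is $c\in[\tau_1]$ such that*
$$\mathbb P(\mathrm{Bin}(\tau_1,\pi)\ge c)\le e^{-y}N^{-\kappa},\qquad\mathbb P(\mathrm{Bin}(\tau_1,p)<c)\to0 .$$

*Proof.* The ratio $(y+\kappa\log N)/(y+2\kappa\log N)$ is bounded away from one. Hence some constant $p'\in(\pi,p)$ satisfies $\tau_1\mathrm{kl}(p',\pi)\ge y+\kappa\log N$. Take $c=\lceil p'\tau_1\rceil$, and apply Chernoff's bound and the law of large numbers. ∎

The next lemma gives the growth rate of a committee's bet. Its equality case is the two-point law familiar from Hoeffding (1963).

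**Lemma 4.** *Let $Y\in[0,1]$ have mean $\mu\ge p$, and let $\theta>0$. If $\mathrm{Var}(Y)\le p(h'-p)$, or if $h'=1$, then*
$$\mathbb E\log\frac{1+\theta Y}{1+\theta\pi}\ge J(\theta,h'):=\frac p{h'}\log(1+\theta h')-\log(1+\theta\pi).$$
*Moreover, $\sup_{\theta>0}J(\theta,h)=K_2$.*

*Proof.* Under the variance bound, the Cauchy–Schwarz inequality gives, for $x\ge0$,
$$\mathbb E\frac{Y}{1+xY}\ge\frac{\mu^2}{\mu+x\mathbb EY^2}=\frac1{1/\mu+x\{1+\mathrm{Var}(Y)/\mu^2\}}\ge\frac p{1+xh'}.$$
Integrate over $x\in[0,\theta]$. For $h'=1$, use instead $\log(1+\theta Y)\ge Y\log(1+\theta)$.

Substituting $1+\theta h=e^z$ turns $J(\theta,h)$ into
$$(p/h)z-\log\{1-\pi/h+(\pi/h)e^z\}.$$
Its supremum over $z>0$ is $\mathrm{kl}(p/h,\pi/h)$. ∎

*Proof of Theorem 2.* For a constant $\kappa>0$, put
$$\tau_1=\left\lceil\frac{\log(N/d)+2\kappa\log N}{K_1}\right\rceil,\qquad\tau_2=\left\lceil\frac{(1+2\kappa)\log N}{K_2}\right\rceil .$$
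Since $\tau^*(h)\ge(\log N)/K_2$, we can choose $\kappa$ so small that $\tau_1+\tau_2\le\tau$. Let $\gamma$ screen on the first $\tau_1$ periods of $I$ and confirm on the next $\tau_2$. Take $c$ from Lemma 3 with $y=\log(N/d)$.

*Screening.* Write $s=|\mathcal H_1|$, so that $s\ge nd/N$. By Lemma 3,
$$\mathbb E|\mathcal H_1\setminus H|=o(s),\qquad\mathbb E|H\cap\mathcal H_0|\le sN^{-\kappa},\qquad \mathbb E|H|\le2s.\tag{A.1}$$

*A true committee.* Condition on $\mathcal F_{t_1}$ and on a committee $A\subseteq\mathcal H_1$. Given the past, $\bar X_{At}$ has mean at least $p$. If $h<1$, its variance is at most $p(h-p)+1/(4m)$. Thus Lemma 4 applies with $h'=h+1/(4mp)\to h$. If $h=1$, it applies with $h'=1$.

We can therefore fix constants $\theta,\zeta>0$ such that the conditional mean of $\log\{(1+\theta\bar X_{At})/(1+\theta\pi)\}$ is at least $K_2(1+\kappa)/(1+2\kappa)+\zeta$. These logarithms lie in a fixed bounded interval. By the Azuma–Hoeffding inequality, there is a constant $\kappa'>0$ such that
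$$\prod_{t=t_1+1}^{t_2}\frac{1+\theta\bar X_{At}}{1+\theta\pi}\ge N^{1+\kappa}\tag{A.2}$$
with conditional probability at least $1-N^{-\kappa'}$.

The left side of (A.2) is the integrand of $E_A$ at $\lambda_0=\theta/(1+\theta\pi)$. At $\lambda=w\lambda_0$ with $1-1/(2\tau_2)\le w\le1$, each factor is at least $w$ times its value at $\lambda_0$. Also $w^{\tau_2}\ge1/2$. Since $B=N^{1+o(1)}$, inequality (A.2) implies
$$E_A\ge\frac{\pi\lambda_0}{4\tau_2}N^{1+\kappa}\ge B .$$

*Unconfirmed nodes.* The number $|H\setminus R_0|$ is at most the sum of $k_v$ over unconfirmed nodes. We split this sum into three parts.

1. Nodes with $k_v<2m/\eta$ contribute at most $2mN/\eta=o(Nd)$.
2. Nodes at which more than a fraction $N^{-\kappa/2}$ of the candidates are null contribute at most $2N^{\kappa/2}|H\cap\mathcal H_0|$. This has mean $o(s)$ by (A.1).
3. Given $\mathcal F_{t_1}$, any other node is unconfirmed with probability at most $r(mN^{-\kappa/2}+N^{-\kappa'})$. This is $o(1)$, because $r=\exp\{O((\log\log N)^2)\}$. These nodes contribute $o(1)\mathbb E|H|=o(s)$ in expectation.

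Hence $\mathbb E|H\setminus R_0|=o(s)$.

*Pruning and selection.* With our $\eta$, Lemma 2(ii) gives $|R_0\setminus R_\gamma|=o(1)|H|$. Together with (A.1), this yields $|R_\gamma|-\eta|H_\gamma|\ge s-o_p(s)$. On the event of Lemma 1,
$$|\widehat{\mathcal H}_1\cap\mathcal H_1|\ge|R_{\hat\gamma}|-\eta|H_{\hat\gamma}|\ge|R_\gamma|-\eta|H_\gamma|.$$
That event has probability at least $1-\delta\to1$, since $T\ge\tau\to\infty$. Bounded convergence completes the proof. ∎

### A.3 A lemma for the lower bounds

Call the first $\lfloor N/2\rfloor$ nodes *owners*. An edge is *eligible* if it joins an owner to a non-owner, so each eligible edge has exactly one owner. In both constructions below, $X_{it}=0$ if $i$ is not eligible or $t>\tau$.

Each owner is independently *genuine* or a *decoy*, with probability $1/2$ each. We generate these statuses, a set $G$ of eligible edges and the data jointly. Let $\vartheta$ consist of the statuses and $G$, and let $P_\vartheta$ be the conditional law of the data.

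**Lemma 5.** *Suppose that the following hold.*

*(D1) Under each $P_\vartheta$, we have $\mathcal H_1=G$, and parts (B) and (C) of Condition 2 hold with $I=[\tau]$.*

*(D2) With probability tending to one, $|G|\ge Nd/2$ and $\deg_G(v)\le9d$ for every owner.*

*(D3) The report $R$ and an edge set $W$ are measurable with respect to a $\sigma$-field $\mathcal D$. Every edge of $G$ owned by a decoy lies in $W$, and $\mathbb E|W|=o(Nd)$.*

*(D4) The statuses are conditionally independent given $\mathcal D$. For a constant $\kappa\in(0,1/2)$, the odds $\Lambda_v=\mathbb P(v\text{ genuine}\mid\mathcal D)/\mathbb P(v\text{ decoy}\mid\mathcal D)$ satisfy*
$$\max_v\mathbb P(\Lambda_v>N^{1-2\kappa}\mid v\text{ genuine})\to0.$$

*Then (4.2) holds.*

*Proof.* Choose positive $w\to0$ with $\mathbb E|W|/w=o(Nd)$. Call an owner *exposed* if
$$\Lambda_v\le N^{1-2\kappa},\qquad \deg_R(v)>0,\qquad \deg_{R\cap W}(v)\le w\deg_R(v).$$
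Let $\Omega\in\mathcal D$ be the event that at least $N^{1-\kappa}$ owners are exposed.

Given $\mathcal D$, the exposed owners are decoys independently, each with probability at least $N^{2\kappa-1}/2$. On $\Omega$, one of them is a decoy with conditional probability at least $1-\exp(-N^\kappa/2)$. At such a node, a fraction at least $1-w$ of the reported edges are null. Hence
$$\mathbb E\,\mathrm{FDP}^{\rm node}(R)\ge\mathbb P(\Omega)-o(1).\tag{A.3}$$

Now work outside $\Omega$ and on the event in (D2). The owner of an edge in $R\cap G$ falls into at least one of four groups.

1. Decoys account for at most $|W|$ such edges.
2. Owners with $\deg_{R\cap W}(v)>w\deg_R(v)$ account for at most $|W|/w$.
3. Exposed owners account for at most $9dN^{1-\kappa}$.
4. Genuine owners with $\Lambda_v>N^{1-2\kappa}$ number $o_p(N)$, so they account for $o_p(Nd)$.

Each contribution is $o_p(Nd)$, and therefore
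$$\mathbb E\big[|R\cap G|/|G|\big]\le\mathbb P(\Omega)+o(1).\tag{A.4}$$

The left sides of (A.3) and (A.4) are the averages over $\vartheta$ of $\mathrm{FDR}^{\rm node}$ and the power. By (D1) and (D2), $P_\vartheta\in\mathcal P$ with probability tending to one. This proves (4.2). ∎

We also use the following observation. Let $\mu_x$ be the law of a finite i.i.d. $\mathrm{Ber}(x)$ path, and let $Y$ have mass function proportional to $\mu_x(y)\varphi(y)$ with $\varphi\ge0$.

**(M)** *If $\varphi$ is nondecreasing in each coordinate, then $\mathbb P(Y_t=1\mid Y_1,\dots,Y_{t-1})\ge x$. If $\varphi$ is nonincreasing, the reverse inequality holds.*

Indeed, the conditional odds equal $x/(1-x)$ times the ratio of the averages of $\varphi$ over the later coordinates with $y_t=1$ and with $y_t=0$.

### A.4 Proof of Theorem 3

For a sufficiently small constant $\kappa\in(0,1/3)$, we can write $\tau=\tau_1+\tau_2$ with nonnegative integers satisfying
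$$K_1\tau_1\le\{\log(N/d)-\kappa\log N\}_+,\qquad K_2\tau_2\le(1-3\kappa)\log N .$$
Put $\rho=8d/N\le1/2$. On $\{0,1\}^{\tau_1}$, let $L=\mu_p/\mu_\pi$, which is nondecreasing.

*The first $\tau_1$ periods.* Independently of each other and of the statuses, the eligible edges each draw a type and a path $y$. The joint probabilities are proportional to
$$\text{background: }\mu_\pi(1-\rho L)_+,\qquad\text{mimic: }\mu_\pi\,(1\wedge\rho L),\qquad\text{outlier: }\mu_\pi(\rho L-1)_+ .$$
Each edge follows its path. Let $W$ be the set of outliers. Let $G$ consist of $W$ and the mimics of genuine owners.

*The next $\tau_2$ periods.* Each owner draws independent gates $Z_{vt}$. They are $\mathrm{Ber}(p/h)$ for a genuine owner and $\mathrm{Ber}(\pi/h)$ for a decoy. A mimic owned by $v$ has $X_{it}=Z_{vt}U_{it}$, with independent $U_{it}\sim\mathrm{Ber}(h)$. Outliers follow independent $\mathrm{Ber}(p)$ coins. Background edges stay at zero.

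*Verification of (D1).* Given $\vartheta$, the first-phase paths are independent across edges. Their laws are proportional to the following weights.

| | $i\in G$ | $i\notin G$ |
|---|---|---|
| genuine owner | $\mu_p$ | $\mu_\pi(1-\rho L)_+$ |
| decoy | $\mu_p(\rho-1/L)_+$ | $\mu_\pi$ |

By (M), in the first phase $\xi_{it}\ge p$ on $G$ and $\xi_{it}\le\pi$ off $G$. The conditional covariances are zero.

In the second phase, condition on the types as well as on $\vartheta$ and the past. Every edge of $G$ then has mean exactly $p$, and every other edge has mean at most $\pi$. Two edges of $G$ have covariance $ph-p^2$ if they are mimics with the same owner, and zero otherwise. The means on $G$ do not depend on the types, so averaging over the types preserves all these bounds.

*Verification of (D2) and (D3).* We first show that $\mu_p(\rho L>1)\to0$. If $\tau_1=0$, this probability is zero. Otherwise, under $\mu_p$, the variable $\log(\rho L)$ has mean at most $\log8-\kappa\log N$ and variance $O(\log N)$. Chebyshev's inequality gives the claim.

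The total outlier weight is at most $\rho\mu_p(\rho L>1)=o(\rho)$. The background and mimic weights sum to one, so the normalizing constant is $1+o(1)$. Thus $\mathbb E|W|=o(Nd)$.

The mimic and outlier weights sum to $\rho$. The number of such edges at an owner is therefore binomial with mean $(4+o(1))d$. Since $d\ge(\log N)^5$, Chernoff's bound puts all these numbers in $[3d,5d]$ with probability tending to one. There are $(1/4+o_p(1))N$ genuine owners, so (D2) holds.

Let $\mathcal D$ be generated by the types, paths, gates, coins and the procedure's random numbers. Then (D3) holds.

*Verification of (D4).* Among the variables generating $\mathcal D$, the status of $v$ affects only the gates of $v$. Hence the statuses are conditionally independent, and $\Lambda_v$ is the likelihood ratio of those gates. For a genuine owner, $\log\Lambda_v$ has mean $K_2\tau_2\le(1-3\kappa)\log N$ and variance $O(\log N)$. Chebyshev's inequality gives (D4), and Lemma 5 completes the proof. ∎

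### A.5 Proof of Theorem 4

Paths now have length $\tau$, and $|y|$ denotes the number of ones in $y$. Put
$$g=\lfloor N/(8d)\rfloor,\qquad c=\tau\wedge\lceil p\tau+(\log N)^{2/3}\rceil,\qquad q=\mu_\pi(|y|\ge c).$$
Since $\tau=O(\log N)$, Hoeffding's inequality gives $\mu_p(|y|>c)\to0$.

Convexity of $\mathrm{kl}(\cdot,\pi)$ on $[p,1]$ gives $\tau\,\mathrm{kl}(c/\tau,\pi)\le\tau K_1+O((\log N)^{2/3})$. We combine this with the standard bound $q\ge(\tau+1)^{-1}\exp\{-\tau\,\mathrm{kl}(c/\tau,\pi)\}$ and the assumption $\tau K_1\le(1-\varepsilon)\log(N^2/d)$. The result is
$$gq\ge N^{-1+\varepsilon-o(1)}.\tag{A.5}$$

*Construction.* Independently of each other and of the statuses, the eligible edges each draw a label $j\in\{0,\dots,g\}$ and a path $Y_i$. The joint probabilities are proportional to $\mu_p(y)\mathbf 1\{|y|>c\}$ for $j=0$, and to $\mu_p(y)\mathbf 1\{|y|\le c\}$ for each $j\ge1$.

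Each owner independently draws driver paths $Z_{v1},\dots,Z_{vg}\sim\mu_\pi$. Each genuine owner also draws a uniform index $j_v\in[g]$.

Let $W$ be the set of edges with label $0$. Let $G$ consist of $W$ and, for each genuine owner $v$, its edges with label $j_v$. An edge in $G$ follows $Y_i$. Any other eligible edge, with owner $v$ and label $j$, copies $Z_{vj}$ until it has been connected $|Y_i|$ times, and then stays at zero.

*Verification of (D1) and (D2).* Given $\vartheta$, the paths of the edges in $G$ are independent of each other and of all other edges. Their law is $\mu_p$ at a genuine owner, and $\mu_p$ conditioned on $|y|>c$ at a decoy. By (M), they have $\xi_{it}\ge p$, and their conditional covariances are zero. Every other eligible edge is bounded at each time by a fresh $\mathrm{Ber}(\pi)$ coin, so it is null. This proves (D1) for every $h$.

An edge at a genuine owner lies in $G$ with probability $(1+o(1))/g$. An edge at any owner lies in $W$ with probability $o(1/g)$. Since $N/(16d)\le g\le N/(8d)$, Chernoff's bound gives (D2) as before, and $\mathbb E|W|=o(Nd)$.

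*Verification of (D3) and (D4).* Put $z_{vj}=c\wedge|Z_{vj}|$, except that $z_{vj_v}=c$ when $v$ is genuine. Whatever the status of $v$, an edge with label $j\ge1$ has total $|Y_i|\wedge z_{vj}$. An edge with label $0$ has total $|Y_i|$. Hence (D3) holds with $\mathcal D$ generated by the labels, the paths $Y_i$, the numbers $z_{vj}$ and the procedure's random numbers.

Among these variables, the status of $v$ affects only $(z_{vj})_{j\in[g]}$. For a genuine owner, this vector has the decoy law conditioned on a uniformly chosen coordinate being equal to $c$. So the statuses are conditionally independent, and
$$\Lambda_v=\frac{|\{j:z_{vj}=c\}|}{gq},\qquad\mathbb E[\Lambda_v\mid v\text{ genuine}]\le1+\frac1{gq}\le N^{1-\varepsilon+o(1)},$$
where the last step uses (A.5). Markov's inequality gives (D4) with $\kappa=\varepsilon/4$. Lemma 5 completes the proof. ∎

### A.6 Proof of Proposition 1

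Here a design is a triple $(t_0,t_1,c)$ with $0\le t_0<t_1\le T$ and $c\in[t_1-t_0]$. Put $q=\mathbb P(\mathrm{Bin}(t_1-t_0,\pi)\ge c)$.

Apply Lemma 3 to the whole window $I$ with $\kappa=\varepsilon K_1/2$. Take $y=\log(N/d)$ in cases (i) and (ii), and $y=\log(N^2/d)$ in case (iii). The resulting design, which we call the *reference design*, satisfies (A.1) and $q\le e^{-y}N^{-\kappa}$.

(i) Let $P_i$ be $T^2$ times the smallest binomial $p$-value of edge $i$ over all intervals. This is a $p$-variable by a union bound, so the BY controls the FDR under any dependence. Every candidate of the reference design has
$$P_i\le T^2q\le\frac{\alpha|\mathcal H_1|/2}{n(1+\log n)}.$$
With probability tending to one, there are at least $|\mathcal H_1|/2$ candidates, and then the BY rejects all of them. By (A.1), the power tends to one.

(ii) and (iii). Take $\eta$ as in Theorem 2. Declare $v$ confirmed if $\eta k_v\ge b$, with $b$ specified below. Then prune and select as in Section 3.2.

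In case (ii), let $b=\max\{8Nq,\log B\}$. Under conditional independence, the data can be realized as $X_{it}=\mathbf 1\{U_{it}\le\xi_{it}\}$ with i.i.d. uniform $U_{it}$. The number of null candidates at a node is then stochastically at most $\mathrm{Bin}(N,q)$. It exceeds $b$ with probability at most $(eNq/b)^b\le e^{-b}\le1/B$.

In case (iii), use only the $T$ designs with $(t_0,t_1)=(0,T)$, and let $b=nqT/\delta$. By Markov's inequality, the total number of null candidates in a design exceeds $b$ with probability at most $\delta/T$.

In both cases, a union bound gives the conclusion of Lemma 1 for the stated laws. Lemma 2 then gives $\mathrm{FDR}^{\rm str}\le\alpha$.

For the power, the reference design has $b/\eta=o(d)$. Its unconfirmed nodes therefore remove $o(Nd)$ edges. In case (iii), the last step of the proof of Theorem 2 applies as it stands.

In case (ii), the power must also be shown for laws without conditional independence, where Lemma 1 is unavailable. For this we report the union of the pruned networks of a few designs in place of (3.1). The details are as follows.

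Restrict attention to designs with $t_1-t_0=\tau$ and with the reference threshold $c$. The procedure in this case may depend on $d$, $p$ and $\tau$. Let $H$ be the union of their at most $T$ candidate networks. Use this single candidate network, with $b=\max\{8NTq,\log B\}$, and report the result of Procedure 2.

Under conditional independence, the same coupling bounds the number of null candidates at a node by $\mathrm{Bin}(N,1\wedge Tq)$. Thus $\mathrm{FDR}^{\rm str}\le\alpha$ as before. Under any law in $\mathcal P$, the network $H$ contains the reference candidates and satisfies $\mathbb E|H\cap\mathcal H_0|\le nTq=o(|\mathcal H_1|)$. We still have $b/\eta=o(d)$, so confirmation and pruning remove $o(|\mathcal H_1|)$ edges in expectation. The power therefore tends to one uniformly over $\mathcal P$. ∎
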